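\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Topology Learning in Networks of Linear Dynamical Systems\\ via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interaction topology of a linear flow network can be learned from passive measurements of its states. Talukdar, Deka, Doddi, Materassi, Chertkov and Salapaka showed that the spurious links returned by multivariate Wiener filtering have phase $\pi$ at every frequency, while true links do so only for exceptional parameters. This article gives a simpler proof of their result. When the estimation error is written in terms of the exogenous inputs, the Wiener problem becomes the minimization of a weighted sum of squares under one linear constraint, which the Cauchy--Schwarz inequality solves. The spectral density matrix of the states is neither computed nor inverted. The proof covers directed graphs with loops, nodal dynamics of any order, and colored inputs.
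\end{abstract}

\section{Introduction}

Power grids, thermal zones of buildings and teams of agents seeking consensus are all modeled as networks in which flows are driven by differences between nodal states. Such systems often cannot be perturbed at will, so their topology has to be inferred from recorded fluctuations. The main obstacle is that two agents can carry information about each other without being linked.

In \cite{dahlhaus}, Dahlhaus describes the partial correlation graph of a multivariate time series through the zeros of its inverse power spectral density (PSD) matrix. In \cite{ms}, Materassi and Salapaka show that the Wiener filter estimating one node from the rest uses only its parents, children and spouses, and they compute this filter. In \cite{source}, Talukdar et al.\ specialize those expressions to flow networks and discover that the phase response exposes the spurious links between spouses. Their phase criterion is the subject of this article.

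The simplest earlier proof known to us passes through the PSD matrix $\Phi_X$ of the states. It has three ingredients:
\begin{enumerate}
\item[(i)] the general solution of the multivariate Wiener problem, given by the normal equations;
\item[(ii)] the matrix identity $W_{ji}=-(\Phi_X^{-1})_{ji}/(\Phi_X^{-1})_{jj}$ for that solution;
\item[(iii)] a factorization of $\Phi_X^{-1}$ obtained from the dynamics, which is then expanded entrywise.
\end{enumerate}
These ingredients go back to \cite{dahlhaus,ms}. The route is summarized after Lemma~2.1 of \cite{aistats}, and (iii) also underlies the cyclostationary extensions in \cite{cyclo1,cyclo2}.

\textsl{Our Contribution}: We replace all three ingredients by one application of the Cauchy--Schwarz inequality. The unknowns are taken to be the coefficients of the \emph{inputs} in the estimation \emph{error}. In these coordinates the cost is diagonal and there is a single constraint, so no system of equations has to be solved. Existence, uniqueness and the expression of the filter follow together from its least squares definition. We obtain Theorems 1--5 of \cite{source} in their full generality, assuming no result about Wiener filters or graphical models. The proof also shows that the filter is a weighted average of estimates read off from individual balance equations, which makes the phase $\pi$ visible.

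The statements are due to \cite{source}; the contribution is the proof. The minimization we use is classical. It is the argument for inverse-variance weighting and maximal-ratio combining \cite{brennan}, and it parallels Kolmogorov's interpolation of one missing value of a stationary sequence (see \cite{rozanov}). The inputs also appear in the derivation in \cite{ms}, which still solves a multivariate Wiener problem in the new variables.

Section 2 describes the model. Section 3 derives the Wiener filter, and Section 4 deduces the phase criterion and exact reconstruction. A three node example is worked out in Section 5, and Section 6 concludes.

\section{Preliminaries}

As in \cite{source}, the measured states $x_1,\dots,x_n$ obey
\begin{equation}\label{eq:dyn}
\sum_{m=1}^{l}a_{m,k}\frac{d^m x_k}{dt^m}=\sum_{i\neq k}b_{ki}(x_i-x_k)+p_k,\qquad k=1,\dots,n,
\end{equation}
with $a_{m,k}\in\mathbb R$, $b_{ki}\ge 0$ and $b_{kk}=0$. Consensus protocols and RC networks have $l=1$, and the linearized swing equations have $l=2$.

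The dynamics are discretized by the bilinear transform with sampling time $\Delta t$. At the frequency $\omega\in(-\pi,\pi)$, this replaces $d/dt$ by $\iota\nu$, where $\iota^2=-1$ and $\nu=(2/\Delta t)\tan(\omega/2)$. With capital letters for signals in the frequency domain, the balance equation at node $k$ reads
\begin{equation}\label{eq:balance}
P_k=S_kX_k-\sum_{i\ne k}b_{ki}X_i,\qquad
S_k(\omega):=\sum_{m=1}^{l}a_{m,k}(\iota\nu)^m+\sum_{i\neq k}b_{ki}.
\end{equation}
In short, $P=LX$, where $L_{kk}=S_k$ and $L_{ki}=-b_{ki}$ for $i\ne k$.

The assumptions are those of \cite{source}. The states and inputs are zero mean, jointly wide sense stationary sequences with spectral densities. The inputs are mutually uncorrelated, and the PSD of $p_k$ satisfies $0<\Phi_k(\omega)<\infty$. (It is enough that this holds almost everywhere, since a density may be changed on a null set.) The network is well posed, that is, $L(\omega)$ is invertible for almost every $\omega$. In \cite{source} this last condition is stated for the matrix $I-H=\operatorname{diag}(S_k)^{-1}L$.

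\medskip
\noindent\textbf{Graphical Representation:} The \emph{generative graph} has an edge from $j$ to $k$ whenever $b_{kj}>0$. In that case $k$ is a \emph{child} of $j$, and $j$ is a \emph{parent} of $k$. The set of children of $j$ is denoted by $C_j$.

\begin{definition}
Distinct nodes $i,j$ are \emph{neighbors} if $b_{ij}+b_{ji}>0$, and \emph{spouses} if $C_i\cap C_j\ne\emptyset$. Spouses that are not neighbors are \emph{strict spouses}. The \emph{topology} is the undirected graph whose edge set $\mathcal E_T$ consists of the pairs of neighbors. Adding the pairs of spouses gives the \emph{moral graph}.
\end{definition}

\section{Topology Learning}

The task is to find $\mathcal E_T$ from the states, when the inputs and the coefficients in \eqref{eq:dyn} are unknown.

\subsection{Multivariate Wiener Filtering}

\begin{definition}
The non-causal \emph{Wiener filter} $(W_{ji})_{i\neq j}$ of node $j$ is the family of frequency responses $(w_i)_{i\ne j}$ that minimizes the variance of the error $X_j-\sum_{i\ne j}w_iX_i$.
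\end{definition}

We use only the basic spectral description of linear filtering \cite{rozanov}: a filter with frequency response $h$, applied to a process with PSD matrix $\Phi$, produces a signal with PSD $h\Phi h^*$ and variance $\frac1{2\pi}\int_{-\pi}^{\pi}h\Phi h^*\,d\omega$. In particular, $\sum_k c_kP_k$ has PSD $\sum_k|c_k|^2\Phi_k$.

\subsection{The Wiener Filter and the Moral Graph}

\begin{theorem}[Theorems 1 and 2 of \cite{source}]\label{thm:filter}
The Wiener filter of node $j$ exists, is unique up to a null set of frequencies, and is given by
\begin{equation}\label{eq:W}
W_{ji}=\frac{A_{ji}-K_{ji}}{D_j},
\end{equation}
where
\[
A_{ji}=\frac{b_{ij}S_i}{\Phi_i}+\frac{b_{ji}\overline{S_j}}{\Phi_j},\qquad
K_{ji}=\sum_{k\in C_i\cap C_j}\frac{b_{kj}b_{ki}}{\Phi_k},\qquad
D_j=\frac{|S_j|^2}{\Phi_j}+\sum_{k\in C_j}\frac{b_{kj}^2}{\Phi_k}.
\]
In particular, $W_{ji}=0$ unless $i$ and $j$ are adjacent in the moral graph.
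\end{theorem}

\begin{proof}
Fix a frequency at which $L$ is invertible. Then $D_j=\sum_k|L_{kj}|^2/\Phi_k>0$, and every error can be written in exactly one way as
\[
X_j-\sum_{i\ne j}w_iX_i=\sum_kc_kP_k ,
\]
where the coefficients are matched through $P=LX$:
\begin{equation}\label{eq:coords}
\sum_kc_kL_{kj}=1,\qquad w_i=-\sum_kc_kL_{ki}\quad(i\ne j).
\end{equation}
Since the $w_i$ are free, the first equation is the only constraint on $c$. The error has PSD $\sum_k|c_k|^2\Phi_k$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
1=\Big|\sum_kc_kL_{kj}\Big|^2\le D_j\sum_k|c_k|^2\Phi_k,
\quad\text{with equality exactly when}\quad c_k=\frac{\overline{L_{kj}}}{D_j\Phi_k}\ \text{ for all } k.
\end{equation}
This choice uniquely minimizes the error PSD at almost every frequency. It therefore uniquely minimizes the error variance, which is finite by comparison with $w=0$. By \eqref{eq:coords},
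\[
D_jW_{ji}=-\sum_k\overline{L_{kj}}\,L_{ki}/\Phi_k .
\]
The terms $k=i$ and $k=j$ give $A_{ji}$, and the other terms give $-K_{ji}$.
\end{proof}

\begin{remark}
The two summands of $A_{ji}/D_j$, and the term $-K_{ji}/D_j$, are the child, parent and spouse contributions of \cite{source}. Some denominators there are printed with a sum over the parents of $j$. The sum should run over the children; the two sets agree in bi-directed graphs.
\end{remark}

\begin{remark}\label{rem:version}
As in \cite{source}, statements about individual frequencies refer to the explicit expression \eqref{eq:W}. On the null set where $D_j=0$, column $j$ of $L$ vanishes, so $A_{ji}=K_{ji}=0$, and we set $W_{ji}=0$. Thus $W_{ji}$ is always a positive multiple of $A_{ji}-K_{ji}$. The bilinear transform has a pole at $\omega=\pm\pi$, and phases there are read as one-sided limits.
\end{remark}

\section{Exact Reconstruction of the Topology}

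It remains to separate neighbors from strict spouses. The main result of \cite{source} does this, and it can now be read off from \eqref{eq:W}.

\begin{theorem}[Theorems 3, 4 and 5 of \cite{source}]\label{thm:phase}
Let $i\neq j$.
\begin{enumerate}
\item[(a)] If $i,j$ are strict spouses, then $\angle W_{ji}(\omega)=\pi$ for all $\omega$.
\item[(b)] If $i,j$ are both neighbors and spouses, then $\angle W_{ji}(\omega)=\pi$ for all $\omega$ if and only if $\im A_{ji}(\omega)=0$ and $\re A_{ji}(\omega)<K_{ji}(\omega)$ for all $\omega\in(-\pi,\pi)$.
\item[(c)] If $i,j$ are neighbors but not spouses, then $\angle W_{ji}(0)=0$, and $\angle W_{ji}(\omega)\to0$ as $\omega\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:version}, $W_{ji}$ has the phase of $A_{ji}-K_{ji}$.

(a) Here $A_{ji}=0$ and $K_{ji}>0$.

(b) As $K_{ji}$ is real, the two conditions say that $A_{ji}-K_{ji}$ is a negative real number.

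(c) Here $K_{ji}=0$, and at least one of $b_{ij},b_{ji}$ is positive. By \eqref{eq:balance}, $S_i$ and $S_j$ are continuous, with $S_i(0)\ge b_{ij}$ and $S_j(0)\ge b_{ji}$. So each summand present in $A_{ji}$ is positive at $\omega=0$ and has phase tending to $0$ as $\omega\to 0$. The same holds for their sum.
\end{proof}

This completes the proof of the results of \cite{source}. They justify the following procedure, which is Algorithm~2 of that paper.

\medskip
\noindent\textbf{Algorithm.} Choose a finite set $\Omega\subset(-\pi,\pi)$ and thresholds $\rho,\tau>0$.
\begin{enumerate}
\item Insert the edge $\{i,j\}$ whenever $|W_{ji}(\omega)|>\rho$ for some $\omega\in\Omega$.
\item Delete the edge $\{i,j\}$ whenever $\angle W_{ji}(\omega)$ is within $\tau$ of $\pi$, modulo $2\pi$, for every $\omega\in\Omega$.
\end{enumerate}

In \cite{source}, the parameters that meet the conditions in (b) are set aside as pathological. The next statement makes this precise. A measure zero statement of the same kind is \cite[Theorem 3.3]{cyclo2}, and the imaginary part at one frequency is used as an edge test in \cite{aistats}.

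\begin{corollary}\label{cor:exact}
Fix the weights $b_{ki}$, the input spectra, the coefficients $a_{m,k}$ with $m\ge2$, and a set $\Omega$ containing some $\omega_0\ne0$. There are at most $|\mathcal E_T|$ hyperplanes in $\mathbb R^n$ with the following property. If $a=(a_{1,1},\dots,a_{1,n})$ lies on none of them, then the algorithm, applied to the filters \eqref{eq:W}, returns $\mathcal E_T$ for all sufficiently small $\rho$ and $\tau$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:filter} and \ref{thm:phase}(a), no pair of non-neighbors survives. Take a pair of neighbors, labeled so that $b_{ij}>0$. Then $\im A_{ji}(\omega_0)=-\im A_{ij}(\omega_0)$ is an affine function of $a$, in which $a_{1,i}$ has the nonzero coefficient $b_{ij}\nu(\omega_0)/\Phi_i(\omega_0)$. Its zero set is a hyperplane. Off this hyperplane, neither $W_{ji}(\omega_0)$ nor $W_{ij}(\omega_0)$ is real, so for small thresholds the edge is inserted and is not deleted.
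\end{proof}

\noindent\textbf{Interpretation for Physical Flow Networks.}
Each balance equation that contains $X_j$ yields an estimate of $X_j$, if we drop the unmeasured input and solve. The equations at $j$ (where $S_j\neq0$) and at a child $k$ give
\[
Y_j=\frac1{S_j}\sum_{i\ne j}b_{ji}X_i,\qquad
Y_k=\frac1{b_{kj}}\Big(S_kX_k-\sum_{i\ne j,k}b_{ki}X_i\Big).
\]
Their errors $X_j-Y_k=P_k/L_{kj}$ are mutually uncorrelated. The equality case of \eqref{eq:cs} says that the Wiener estimate is the inverse-variance weighted average
\[
\hat X_j=\sum_{k:\,L_{kj}\ne0}\lambda_kY_k,\qquad
\lambda_k=\frac{|L_{kj}|^2}{D_j\Phi_k}>0,\qquad \sum_k\lambda_k=1.
\]
A strict spouse $i$ occurs only in the estimates $Y_k$ of common children, each time with the negative coefficient $-b_{ki}/b_{kj}$. Averaging with positive weights preserves this sign. This gives an exact form to the flow conservation picture in \cite{source}, and it is a linear instance of Pearl's ``explaining away'' \cite{pearl}.

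\begin{remark}
The rows of $L(0)$ sum to zero, so white inputs make the states drift and stationarity fails. The proof of Theorem~\ref{thm:filter} uses the variance of a state only to see that the minimum is finite. Hence \eqref{eq:W} still minimizes the error power $\frac1{2\pi}\int\sum_k|c_k|^2\Phi_k\,d\omega$. If $j$ has a child $k$, this minimum is finite, because $1/D_j\le\Phi_k/b_{kj}^2$.
\end{remark}

\section{Illustration on Consensus Dynamics}

Take three agents with $l=1$, $a_{1,k}=1$ and a common input spectrum, such as that of differenced white noise. Let the weights be symmetric, with $b_{13}=b_{23}=1$ and $b_{12}=\beta\ge0$. Then $S_1=S_2=\iota\nu+1+\beta$ and $S_3=\iota\nu+2$, and Theorem~\ref{thm:filter} gives
\[
W_{12}=\frac{2\beta(1+\beta)-1}{\nu^2+2+2\beta+2\beta^2},\qquad
W_{13}=\frac{3}{\nu^2+2+2\beta+2\beta^2}.
\]
For $\beta=0$, nodes $1$ and $2$ are strict spouses. Their link has $W_{12}=-1/(\nu^2+2)$ and is pruned, while the true link $\{1,3\}$ has phase $0$. For $\beta=1/4$, the link $\{1,2\}$ is a true one, yet $W_{12}=-3/(8\nu^2+21)$ has phase $\pi$ throughout. So the exceptional case in Theorem~\ref{thm:phase}(b) does occur, and some exclusion in Corollary~\ref{cor:exact} is necessary. The exception for this link disappears once $a_{1,1}\ne a_{1,2}$.

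\section{Conclusion}

In terms of the exogenous inputs, estimating one node of a linear network from the others is a diagonal least squares problem with one constraint. The equality case of the Cauchy--Schwarz inequality gives the Wiener filter, and its sparsity and phase properties follow by inspection. This proves the phase criterion of Talukdar et al.\ without the normal equations or the inverse spectral density matrix. The argument concerns the exact filters; guarantees for filters estimated from finite data are studied in \cite{aistats}.

\end{document}
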